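# A Short Proof of the $(2+\epsilon)$-Bicriterion Theorem for Streaming Metric $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Braverman, Lang, Levin and Rudoy [1], which states that a weighted $(O(\epsilon^{-3}k\log n),\,2+\epsilon)$-bicriterion solution for metric $k$-median can be maintained on an insertion-only stream in $O(\epsilon^{-3}k\log n)$ space. The proof also lowers both the space and the size of the solution to $O(\epsilon^{-1}k\log n)$. Its main step is a potential function showing that Meyerson's facility location algorithm [2] pays at most twice the optimal $k$-median cost plus the price of $O(k\log n)$ facilities. We combine this bound with the parallel restart scheme of Guha [3], run under a shared budget. No auxiliary clustering algorithm is needed, and the only tail bound used is Markov's inequality.

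*Keywords:* Streaming algorithms, $k$-median, online facility location

## 1. Introduction

In the metric $k$-median problem we are given points $p_1,\dots,p_n$ of a metric space $(\mathcal X,d)$, and we seek a set $C\subseteq\mathcal X$ of $k$ centers for which

$$\sum_{i=1}^n \min_{c\in C} d(p_i,c)$$

is small. In an insertion-only stream the points arrive one at a time and only a few can be stored. The usual approach is to maintain a *bicriterion solution*: a small weighted set, possibly with more than $k$ points, to which the input can be transported at a cost comparable to the optimum. An offline algorithm can then extract $k$ centers from this set.

The streaming problem was introduced by Guha, Meyerson, Mishra, Motwani and O'Callaghan [4]. One line of later work rests on Meyerson's online facility location algorithm [2]. Charikar, O'Callaghan and Panigrahy [5] obtained a constant approximation in $O(k\log^2 n)$ space by repeatedly restarting that algorithm on its own output with a higher facility cost. Guha [3] interleaved several such sequences of restarts and obtained a $(34+\epsilon)$-approximation in $O(\epsilon^{-3}\log(1/\epsilon)\,k\log^2 n)$ space. Braverman et al. [6] showed that a single run of Meyerson's algorithm succeeds with high probability, which gives $O(k\log n)$ space with a large approximation constant; see also Lang [7].

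A second line of work constructs coresets, which approximate the cost of every set of $k$ centers. Braverman, Feldman and Lang [8] maintain one in $O(\epsilon^{-2}k\log k\log n)$ space, using the algorithm of [6] as a subroutine.

Braverman, Lang, Levin and Rudoy [1, Theorem 11] proved that $O(\epsilon^{-3}k\log n)$ space suffices to maintain a bicriterion solution of cost at most $2+\epsilon$ times the optimum. They also showed that the factor $2$ cannot be improved in sublinear space. Their algorithm has three layers, the lowest of which is already a complete streaming $k$-median algorithm. This raises the question of whether the factor $2+\epsilon$ can be obtained directly from Meyerson's algorithm.

## 2. Our Contribution

We show that it can. Theorem 8 maintains a weighted bicriterion solution with ratio $2+\epsilon$, at all times simultaneously with probability at least $1-\eta$, in worst-case space

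$$O\big(\epsilon^{-1}(k\log n+\log(1/\eta))\big).$$

Taking $\eta$ to be any fixed inverse polynomial in $n$ gives Theorem 11 of [1], in the same model, with $\epsilon^{-1}$ in place of $\epsilon^{-3}$.

The proof has two parts. The first (Section 3.2) analyzes one run of Meyerson's algorithm. A point can pay more than twice its optimal cost only if it is closer to its optimal center than every open facility is. Opening a facility at such a point reduces the distance from that center to the facilities. We therefore track the product of these $k$ distances, and one computation gives both the factor $2$ and an exponential tail bound.

The second part (Section 3.3) deals with not knowing the right facility cost. We keep $O(\log(2/\epsilon))$ runs whose facility costs double from one to the next. When together they exceed a budget, the run with the lowest facility cost is restarted on its own output, with the next unused cost. The increase is large enough to make its earlier errors negligible.

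Several ingredients are due to others. Restarting from a weighted summary comes from [5]. Interleaving restarts so that old errors become negligible is Guha's "streamstrapping" [3], and his algorithm is the closest to ours; McCutchen and Khuller [9] use a similar device for $k$-center. A negligible prefix is also central to [1], and the use of exponential moments to analyze a single run goes back to [6]. The observation that costly openings shrink the distance to a reference center underlies the ring decompositions in [2, 6, 7]. It is explicit in a charging argument of Cohen, Gribelyuk, Manurangsi and Stemmer [10], who also use martingales to compare the number of facilities with the sum of the opening probabilities. To our knowledge, the product potential of Lemma 5 and the use of a shared budget here are new. No result from these papers is assumed in our proofs.

## 3. Restart-Based Streaming $k$-Median Clustering

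After fixing notation, we analyze a single run of Meyerson's algorithm, describe how runs are restarted, and combine the two in Theorem 8.

### 3.1. Definitions and Notation

The stream $p_1,p_2,\dots$ consists of points of $(\mathcal X,d)$ with positive integer weights, and is fixed independently of the algorithm's random choices. As in [1], an upper bound $n\ge 3$ on the total weight is known in advance, and space is measured in stored points and numbers. We write $[1,N]$ for the first $N$ points.

We identify a weighted set or sequence with the multiset in which each point is repeated according to its weight. However, $|A|$ always denotes the number of *distinct* points of $A$. We put $d(p,C)=\min_{c\in C}d(p,c)$ and $d(p,\emptyset)=\infty$.

**Definition 1** (Cost). *For a multiset $A$ and a set $C$, let $\nu(A,C)=\sum_{p\in A}d(p,C)$, counted with multiplicity. Let $\nu_{\mathrm{OPT}}(A,k)$ be the minimum of $\nu(A,C)$ over nonempty $C\subseteq\mathcal X$ with $|C|\le k$.*

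**Definition 2** (Connection Cost). *For multisets $A,B$ of equal total weight, $\mathrm{Connect}(A,B)$ is the minimum of $\sum_{p\in A}d(p,t(p))$ over all bijections of multisets $t:A\to B$.*

**Definition 3** (Bicriterion Solution). *A weighted set $U$ is an $(\alpha,\beta)$-bicriterion solution for $A$ if it has the same total weight as $A$, $|U|\le\alpha$, and $\mathrm{Connect}(A,U)\le\beta\,\nu_{\mathrm{OPT}}(A,k)$.*

Thus a solution must report the cluster weights as well as the centers. A *move* transfers an integer weight $w$ from a point $p$ to a point $p'$, at cost $w\,d(p,p')$.

**Observation 4.** *If $B$ is obtained from $A$ by moves of total cost $T$, then $\mathrm{Connect}(A,B)\le T$, and $\nu(B,C)\le\nu(A,C)+T$ for every $C$.*

*Proof.* Map each unit of weight $p$ to its final position $t(p)$. By the triangle inequality, $d(p,t(p))$ is at most the distance that unit traveled, and $d(t(p),C)\le d(p,C)+d(p,t(p))$. Sum over all units. □

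### 3.2. A Single Instance

Algorithm 1 is Meyerson's algorithm [2] for weighted points. It maintains a weighted set $\Phi$ of facilities and the total cost $S$ of the moves it has made.

---

**Algorithm 1** OFL with facility cost $\kappa>0$. Initially $\Phi=\emptyset$ and $S=0$. On reading a point $p$ of weight $w$:

1. Let $q=\min\{1,\;w\,d(p,\Phi)/\kappa\}$.
2. With probability $q$, open a facility at $p$ with weight $w$.
3. Otherwise, move the weight of $p$ to a nearest facility and add $w\,d(p,\Phi)$ to $S$.

---

The *load* of an instance of OFL is

$$\ell=|\Phi|+S/\kappa .$$

Step 2 increases the load by $1$. Step 3 is reached only if $q<1$, and it increases the load by $q$. Hence **each point read increases the load by at most $1$**, whatever its weight.

**Lemma 5.** *Let $A$ be a fixed sequence of weighted points of total weight at most $n$, and let $C$ be a fixed nonempty set of at most $k$ points. Let $\lambda>0$ and $h=k\ln n+2+\lambda$. With probability at least $1-2e^{-\lambda}$, after OFL has read $A$,*

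$$S\le 2\nu(A,C)+h\kappa\qquad\text{and}\qquad \ell\le 5\nu(A,C)/\kappa+4h .$$

*Proof.* Rescale the metric so that $\kappa=1$. Let $Q$ be the sum of the probabilities $q$ computed so far, so that $S\le Q$. Define

$$\rho_c=\min\{1,\;d(c,\Phi)+1/n\}\quad(c\in C),\qquad\qquad Z=e^{Q}\prod_{c\in C}\rho_c .$$

Initially $Z=1$. No $\rho_c$ ever increases, and always $Z\ge e^Qn^{-k}$.

Condition on the past, and let the next point be $p$, with weight $w$. Let $c\in C$ be nearest to $p$, and put $a=d(p,c)+1/n$. Then

$$q\le w(a+\rho_c)\le 2w\max\{a,\rho_c\}. \tag{1}$$

The first inequality follows from $q\le 1\le w$ if $\rho_c=1$, and from $d(p,\Phi)\le d(p,c)+d(c,\Phi)$ otherwise.

Opening a facility at $p$ replaces $\rho_c$ by $\min\{a,\rho_c\}$, that is, it multiplies $\rho_c$ by $a/\max\{a,\rho_c\}$. By (1), the expected factor by which this step multiplies $Z$ is therefore at most

$$e^{q}\Big(1-q+\frac{qa}{\max\{a,\rho_c\}}\Big)\le e^q(1-q+2wa)\le e^{2wa}.$$

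The numbers $wa$ are not random, and their sum over $A$ is at most $\nu(A,C)+1$. Thus, at the end,

$$\mathbb E\,e^{Q}\le n^k\,\mathbb E Z\le n^k e^{2\nu(A,C)+2}.$$

By Markov's inequality, $Q\le 2\nu(A,C)+h$ except with probability at most $e^{-\lambda}$. This gives the bound on $S$.

Similarly, $2^{|\Phi|}e^{-Q}$ starts at $1$, and each step multiplies it by a factor of conditional expectation $(1+q)e^{-q}\le1$. By Markov's inequality, $|\Phi|\le (Q+\lambda)/\ln 2\le\frac32(Q+h)$ except with probability at most $e^{-\lambda}$. When both bounds hold,

$$\ell\le |\Phi|+Q\le\tfrac52Q+\tfrac32h\le5\nu(A,C)+4h. \qquad\square$$

### 3.3. Restart Manager

Given $\epsilon\in(0,1]$ and $\eta\in(0,1)$, set

$$L=\lceil\log_2(1/\epsilon)\rceil+10,\qquad \lambda=\ln(2nL/\eta),\qquad h=k\ln n+2+\lambda,\qquad m=2^{L-2}h .$$

Here $L$ is the number of instances and $m$ is their shared budget. Since $2^{L-3}\ge128/\epsilon$, and $2^{L-3}\ge 9L$ for $L\ge10$, we have

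$$m\ge(80/\epsilon+9L)\,h. \tag{2}$$

We store and report the stream exactly, as a weighted set, until it contains $k+1$ distinct points. Let $N_0$ be the time at which this happens, and let $r>0$ be the least distance between two of these points. For any $k$ centers, two of these points share a nearest center, so the triangle inequality gives

$$\nu_{\mathrm{OPT}}([1,N],k)\ge r\qquad\text{for all }N\ge N_0. \tag{3}$$

For $j=0,1,2,\dots$, *instance $j$* is a copy of OFL with its own independent random choices and with facility cost

$$\kappa_j=2^j\,\frac{\epsilon r}{4h}.$$

Its facilities, cost and load are denoted $\Phi_j$, $S_j$ and $\ell_j$. It also carries an *inherited cost* $E_j$, fixed when it starts, and its *total cost* is $T_j=E_j+S_j$. To *start* an instance on a weighted set means to create it and feed it the distinct points of that set, each with its full weight.

---

**Algorithm 2** At time $N_0$, start instances $0,\dots,L-1$ on the stored set, each with inherited cost $0$. On the arrival of each later point $p_N$:

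1. Feed $p_N$ to all $L$ live instances.
2. While the sum of their loads exceeds $m$, perform a *restart*: let $j$ be the smallest live index, start instance $j+L$ on $\Phi_j$ with $E_{j+L}=T_j$, and discard instance $j$.
3. Report $U_N=\Phi_j$ for a live instance $j$ minimizing $T_j$.

---

The live indices are always $L$ consecutive integers. By induction, the set on which instance $j$ starts is obtained from the stream seen up to that moment by moves of total cost $E_j$. Likewise, $\Phi_j$ is obtained from the stream seen so far by moves of total cost $T_j$.

The next lemma holds for every outcome of the random choices.

**Lemma 6.** *The sum of the live loads never exceeds $2m$. Every instance $j$ satisfies $E_j\le h\kappa_j$ and $T_j\le h\kappa_{j+L}$.*

*Proof.* At time $N_0$ the sum is at most $L(k+1)\le Lh\le m$. Each later arrival finds the sum at most $m$ and increases it by at most $L\le m$. A restart does not increase it: the new instance reads $|\Phi_j|$ points, so its load is at most $|\Phi_j|\le\ell_j$. This proves the first claim.

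It follows that $S_j\le 2m\kappa_j=\frac12h\kappa_{j+L}$. So $E_j\le h\kappa_j$ implies

$$T_j\le h\kappa_j+\tfrac12h\kappa_{j+L}\le h\kappa_{j+L}.$$

Since $E_j=0$ for $j<L$, and $E_{j+L}$ is the final value of $T_j$, the second claim follows by induction. □

The inherited cost is thus no larger than the additive error already present in Lemma 5. That lemma therefore carries over with only a change of constants.

**Lemma 7.** *Fix $N>N_0$ and $j\ge0$, and let $V=\nu_{\mathrm{OPT}}([1,N],k)$. With probability at least $1-2e^{-\lambda}$, whenever instance $j$ is live during the processing of $[1,N]$,*

$$T_j\le 2V+4h\kappa_j\qquad\text{and}\qquad \ell_j\le 5V/\kappa_j+9h .$$

*Proof.* Let $C$ be an optimal set of centers for $[1,N]$. If instance $j$ is not started during the processing of $[1,N]$, there is nothing to prove. Otherwise, condition on everything before its start. Let $A$ be the sequence consisting of its starting set followed by the points of $[1,N]$ that have not yet arrived.

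The sequence $A$ is now fixed, and it is obtained from $[1,N]$ by moves of total cost $E_j$. By Observation 4 and Lemma 6, $\nu(A,C)\le V+h\kappa_j$.

Imagine that instance $j$ reads all of $A$, even if it is discarded first. By Lemma 5, with probability at least $1-2e^{-\lambda}$ it ends with

$$T_j=E_j+S_j\le h\kappa_j+2(V+h\kappa_j)+h\kappa_j,\qquad \ell_j\le 5(V+h\kappa_j)/\kappa_j+4h .$$

These are the stated bounds. Neither $T_j$ nor $\ell_j$ ever decreases, so they also hold at all earlier moments. □

### 3.4. Combining the Bounds

**Theorem 8.** *Let $\epsilon\in(0,1]$ and $\eta\in(0,1)$. There is a one-pass algorithm that always uses space at most*

$$\alpha=O\big(\epsilon^{-1}(k\log n+\log(1/\eta))\big)$$

*and, with probability at least $1-\eta$, reports at every time $N$ an $(\alpha,2+\epsilon)$-bicriterion solution $U_N$ for $[1,N]$.*

*Proof.* If $\epsilon<1/n$, we can store the whole stream. Otherwise we use Algorithm 2. Then $L=O(\log n)$, so $m=O(\epsilon^{-1}(k\log n+\log(1/\eta)))$. By Lemma 6 the algorithm stores at most $2m$ weighted facilities, at most $2m$ more during a restart, and $O(L)$ other numbers. This gives the bounds on the space and on $|U_N|$.

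The output is exact through time $N_0$, or throughout if the stream has at most $k$ distinct points. So fix $N>N_0$ and let $V=\nu_{\mathrm{OPT}}([1,N],k)$. By (3), $4h\kappa_0=\epsilon r\le\epsilon V$. Hence there is an index $J\ge0$, determined by the input alone, with

$$4h\kappa_J\le\epsilon V<8h\kappa_J. \tag{4}$$

With probability at least $1-2Le^{-\lambda}=1-\eta/n$, the conclusion of Lemma 7 holds for all of $j=J,\dots,J+L-1$. Assume that it does.

Instance $J$ can be discarded only when the live instances are exactly $J,\dots,J+L-1$ and their loads sum to more than $m$. But by (4) and (2), during the processing of $[1,N]$ those loads sum to at most

$$\sum_{i=0}^{L-1}\Big(\frac{5V}{2^i\kappa_J}+9h\Big)\le\frac{10V}{\kappa_J}+9Lh<\Big(\frac{80}{\epsilon}+9L\Big)h\le m .$$

So instance $J$ is not discarded. In particular there are at most $J$ restarts, and all updates through time $N$ terminate. After the update at time $N$, there are two possibilities.

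- Instance $J$ is live. Then $T_J\le2V+4h\kappa_J\le(2+\epsilon)V$ by Lemma 7 and (4).
- Instance $J$ has not yet started. Then the smallest live index $j$ satisfies $j+L\le J$, so $T_j\le h\kappa_J\le\epsilon V$ by Lemma 6 and (4).

The algorithm reports a live instance of least total cost, so in both cases Observation 4 gives

$$\mathrm{Connect}([1,N],U_N)\le(2+\epsilon)\,\nu_{\mathrm{OPT}}([1,N],k).$$

A union bound over the at most $n$ values of $N$ completes the proof. □

Like Theorem 11 of [1], Theorem 8 concerns space and accuracy, but the proof also bounds the total time. An arrival takes $O(m)$ operations and a restart takes $O(m^2)$. When the algorithm succeeds, there are at most $J\le\log_2(V/r)$ restarts through time $N$.

### 3.5. Comparison with the Previous Proof

The proof in [1] uses the streaming algorithm of [6] and an offline approximation algorithm to maintain a monotone estimate of the optimum. This estimate drives a phase manager, which tracks two prefixes of the stream. A facility manager then assembles a solution for the rest of the stream from two groups of OFL instances. The analysis of each instance [1, Theorem 9] divides every optimal cluster into $O(\epsilon^{-1}\log n)$ rings and adapts the concentration argument of [6].

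Here Lemma 5 replaces both the rings and the concentration argument. It gives the factor $2$ with no dependence on $\epsilon$. The budget test in Algorithm 2 replaces the two auxiliary algorithms, the estimate of the optimum and both managers. Each instance summarizes the entire stream, so no partial solutions have to be joined.

The output satisfies the same connection-cost guarantee as in [1]. The offline step used there to pass from a bicriterion solution to $k$ centers therefore applies unchanged, with the same approximation ratio.
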